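# Agreement of Identical Students in Rényi Divergence Mutual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether mutual learning makes identical students agree. We consider copies of one multinomial logistic regression, trained on the same data and coupled along a connected peer graph by the Rényi divergence of order $\alpha$. Trained separately, all copies reach the same minimizer. For three or more classes, we determine exactly when the coupled copies are guaranteed to do so. For $\alpha<1$ the graph must be a single edge. For $\alpha=1$ every graph works. For $\alpha>1$ the graph must be a cograph, that is, have no induced path on four vertices. In these cases Stochastic Gradient Descent (SGD) has excess risk $\mathcal O(1/\sqrt T)$. In all other cases, however weak the coupling, some well-specified and almost noiseless task has a stable equilibrium at which every student is almost as bad as uniform guessing.

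## 1 Introduction

Deep Mutual Learning (DML) [15] is modelled on a classroom in which students compare answers while they study. Each student minimizes its own loss plus a Kullback–Leibler (KL) penalty for differing from its peers. Huang et al. [8] replaced this penalty with the Rényi divergence and proposed tuning its order $\alpha$ as a regularization strength. The resulting method is called RDML.

Suppose that the students share their features, their data and a strictly convex loss, as linear heads on a frozen backbone do. Without communicating, they converge to the same optimal classifier. Can a penalty on disagreement prevent them from agreeing? Guarantees on gradient norms, such as the $\mathcal O(1/\sqrt T)+\mathcal O(1)$ bound of [8], cannot answer this question, because all gradients may vanish at a point where the students disagree.

We show that it can, and that the strength of the penalty does not decide when. With three or more classes, the answer depends only on the sign of $\alpha-1$ and on who consults whom. KL is the only order that works on every peer graph. The original all-to-all RDML can fail exactly when $\alpha<1$ and there are at least three students and three classes.

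The contributions of this paper are: 1) a classification of the orders and peer graphs that guarantee agreement; 2) a global excess-risk guarantee for SGD in all these cases; 3) a construction, in all remaining cases, of stable equilibria at which the cohort has learned almost nothing.

## 2 Mutual Learning on a Peer Graph

We first fix notation. There are $M\ge2$ classes, and $Z=\{a\in\mathbb R^M:\sum_m a_m=0\}$ is the space of centered logits. Let $A(a)=\log\sum_m e^{a_m}$, let $\sigma=\nabla A$ be the softmax map, and put $\bar e_m=e_m-\sigma(0)\in Z$. On $Z$, the Hessian $\nabla^2A(a)$ is positive definite and $\nabla^2A(0)=I/M$.

A student is an element $\theta$ of the space $\Theta$ of linear maps $\mathbb R^d\to Z$, with the Frobenius norm. Centering the logits changes neither predictions nor gradients. The base loss is the cross entropy
$$L(\theta)=\mathbb E\,[A(\theta x)-(\theta x)_y].$$

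**Assumption 1.** The distribution of $(x,y)$ has finite support, the features $x$ span $\mathbb R^d$, and $L$ attains its minimum.

We call such a distribution a *task*. For a task, $\nabla L$ and $\nabla^2L$ are bounded, and $L$ is coercive and strongly convex on every ball. Its unique minimizer is denoted by $\theta^*$. The task is *well specified* if $y\mid x\sim\sigma(\theta^*x)$.

### 2.1 RDML with Identical Students

Let $G$ be a connected undirected graph on $K\ge2$ students, and write $j\sim k$ for adjacency. Given $\alpha>0$ and $\lambda>0$, student $k$ has the loss
$$\mathcal L_k=L(\theta_k)+\lambda\sum_{j\sim k}\mathbb E\,D_\alpha\big[\sigma(\theta_jx)\,\|\,\sigma(\theta_kx)\big].$$
Here $D_\alpha[p\|q]=\frac1{\alpha-1}\log\sum_mp_m^\alpha q_m^{1-\alpha}$, and $D_1$ is the KL divergence [6]. The method of [8] has $G$ complete and $\lambda=1/(K-1)$.

For any family $(a_k)$ indexed by students, we write
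$$a_{kj}=(1-\alpha)a_k+\alpha a_j .$$
We call $a_k$ and the $a_{kj}$ with $j\sim k$ the *probes* of student $k$.

**Proposition 1.** The update direction $F_k=-\nabla_{\theta_k}\mathcal L_k$ is
$$F_k=-\nabla L(\theta_k)+\lambda\sum_{j\sim k}\big[\nabla L(\theta_{kj})-\nabla L(\theta_k)\big].\tag{1}$$

We study the flow $\dot{\boldsymbol\theta}=F(\boldsymbol\theta)$ of $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ and its stochastic version. In SGD, each student samples a data point and a uniform neighbour, whose divergence is weighted by $\lambda\deg k$. Thus $\boldsymbol\theta^{t+1}=\boldsymbol\theta^t+\gamma\hat F_t$, where $\hat F_t$ is uniformly bounded and has conditional mean $F(\boldsymbol\theta^t)$. As in [8], a run of $T$ steps uses $\gamma=\eta/\sqrt T$.

**Definition 1.** The setting $(G,\alpha,\lambda,M)$ is *safe* if, for every task and every initialization, the flow converges to $\boldsymbol\theta^*=(\theta^*,\dots,\theta^*)$. A *trap* is a zero of $F$ at which the students are not all equal and the Jacobian is Hurwitz (all eigenvalues have negative real part).

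**Remark 1.** The Jacobian at $\boldsymbol\theta^*$ is $-(I+\alpha\lambda\Delta)\otimes\nabla^2L(\theta^*)$, where $\Delta$ is the graph Laplacian. It is always negative definite, so linearizing at the optimum says nothing about safety.

### 2.2 Cographs

A *cograph* is a graph with no induced path on four vertices. Complete graphs, stars and complete multipartite graphs are cographs. Rings of length at least five and connected graphs of diameter at least three are not.

Two vertices are *twins* if they have the same neighbours apart from each other. We use the classical fact that a graph is a cograph if and only if each induced subgraph with at least two vertices contains twins [5].

## 3 Agreement Properties of RDML

This section states the results. All proofs are in the appendix.

**Theorem 1.** Let $M\ge3$ and $\lambda>0$. The setting is safe if and only if one of the following holds:

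- (a) $\alpha<1$ and $K=2$;
- (b) $\alpha=1$;
- (c) $\alpha>1$ and $G$ is a cograph.

For $\alpha\ge1$, the same classification holds when $M=2$.

**Corollary 1.** All-to-all RDML with $\lambda=1/(K-1)$ is safe if and only if $\alpha\ge1$, or $K=2$, or $M=2$.

For example, the order $1/2$, which is among those tested in [8] with two students, loses its guarantee on multiclass tasks when a third student joins. More communication can also hurt. For $\alpha>1$, a star with four leaves is safe, but joining its leaves into a path makes it unsafe.

Both statements follow from Theorems 2 and 3 below.

### 3.1 Convergence Guarantee

**Theorem 2.** Let $M\ge2$. Suppose that (a), (b) or (c) holds, or that

- (d) $\alpha<1$, $M=2$, $G$ is complete and $\lambda=1/(K-1)$.

Then, for every task and initialization, the flow converges to $\boldsymbol\theta^*$ exponentially fast. Moreover, for every $\eta>0$, SGD satisfies
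$$\frac1T\sum_{t=1}^T\sum_{k=1}^K\mathbb E\Big[L(\theta_k^t)-L(\theta^*)+\|F_k(\boldsymbol\theta^t)\|^2\Big]=\mathcal O\Big(\frac1{\sqrt T}\Big).$$

The constants depend on the setting, the task, the initialization and $\eta$. We assume neither bounded iterates nor a lower bound on the predicted probabilities.

### 3.2 Traps

**Theorem 3.** Let $\lambda>0$. Suppose that $\alpha<1$, $K\ge3$ and $M\ge3$, or that $\alpha>1$, $G$ is not a cograph and $M\ge2$. For every $\varepsilon>0$ there is a well-specified task with $d\le(K+1)(M-1)$ that has a trap $\boldsymbol\theta^\circ$ satisfying
$$L(\theta^*)\le\varepsilon\qquad\text{and}\qquad L(\theta_k^\circ)\ge\log M-\varepsilon\quad\text{for every }k.$$
On inputs of total probability at least $1-\varepsilon$, every trapped student outputs exactly the uniform distribution.

Traps persist under small perturbations. Rounding the probabilities to rational numbers therefore gives ordinary finite training sets with the same risk bounds, up to doubling $\varepsilon$. Traps also survive gradient noise and affect randomly initialized cohorts.

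**Corollary 2.** In the settings of Theorem 3:

1. Every neighbourhood $\mathcal N$ of a trap contains a smaller one from which SGD stays in $\mathcal N$ for all $T$ steps with probability $1-\mathcal O(T^{-1/2})$.
2. There are $c>0$ and, for every $n$, a well-specified task of dimension $\mathcal O(n)$ with the following property. From independent standard Gaussian weights, with probability at least $1-e^{-cn}$, the flow satisfies $\liminf_{t\to\infty}L(\theta_k(t))\ge L(\theta^*)+c$ for every $k$.

The mechanism can be read from (1). Student $k$ is pulled towards the distribution proportional to $p_k^{1-\alpha}p_j^\alpha$, where $p_k$ and $p_j$ are the two predictions. This target can favour a class that both students reject.

- At $\alpha=1/2$, predictions proportional to $(0.99,10^{-8},0.01)$ and $(10^{-8},0.99,0.01)$ give a target with 98% of its mass on the third class.
- At $\alpha=2$ with two classes, a student and a peer that give the wrong class probabilities $10^{-6}$ and $10^{-2}$ produce a target that gives it 99%.

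Whether such pulls can balance all other forces is a question about a convex cone. We answer it through the dual cone, whose defining inequalities reduce to a combinatorial condition on $G$.

**Remark 2.** For $\alpha>1$, each $\mathcal L_k$ is strictly convex in $\theta_k$, so the zeros of $F$ are the Nash equilibria of the cohort. Hence the Nash equilibrium is unique for every task if and only if $G$ is a cograph.

## 4 Related Work

DML [15] and codistillation [1] train several models against one another's predictions, and Bistritz et al. [3] study distillation over a communication graph. Seo et al. [14] analyze the convergence of codistillation for squared losses in the kernel regime. Fang et al. [7] analyze KL distillation on connected graphs. They allow different architectures and data, and obtain convergence to a neighbourhood under kernel, alignment and small-gain assumptions. Our model is narrower, but we treat every order and obtain necessary and sufficient conditions. For $\alpha\ne1$, the earlier guarantee known to us is the gradient bound of [8]. We know of no earlier result on spurious equilibria of identical convex students.

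At $\alpha=1$, formula (1) is the distillation gradient identity of Safaryan et al. [13]. Its extension uses the closed form of the Rényi divergence in an exponential family [11].

The question of which graphs force global agreement is familiar for Kuramoto oscillators [9]. Contraction along a chain of synchrony subspaces, which we use for cographs, appears in Russo and Slotine [12]. Twin reduction is surveyed in [4], and cographs have been studied in the controllability of linear consensus [10]. The direct-sum device in Corollary 2 goes back to Auer et al. [2].

## 5 Conclusion

We have classified the settings in which identical linear students with three or more classes are guaranteed to agree. They are pairs below order one, all connected graphs at order one, and cographs above order one. In every other setting, the coupling can cost almost the entire benefit of learning.

These are worst-case results. The tasks of Theorem 3 use rare inputs of large norm, and we make no claim about how often traps occur on natural data or in deep networks. Future work could classify directed or unequally weighted graphs, as well as binary tasks with $\alpha<1$ outside cases (a) and (d).

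## Appendix A. Derivations

*Proof of Proposition 1.* For $a,b\in Z$ and $\alpha\neq1$,
$$D_\alpha[\sigma(b)\|\sigma(a)]=A(a)+\frac{A((1-\alpha)a+\alpha b)-\alpha A(b)}{\alpha-1}.$$
The gradient in $a$ is $\sigma(a)-\sigma((1-\alpha)a+\alpha b)$, and this expression is also correct for KL. Now use $\nabla L(\theta)=\mathbb E[(\sigma(\theta x)-e_y)x^\top]$. ∎

In particular, $F$ is bounded and Lipschitz, and it depends on the task only through $L$.

## Appendix B. Analysis of the Convergence Guarantee

Put $u=\boldsymbol\theta-\boldsymbol\theta^*$. A dot denotes the derivative along the flow. The positive constants $c$ and $C$ may change from line to line.

### B.1 Lyapunov Functions

**Lemma 1.** Suppose that for every ball in $\Theta^K$ there is a positive definite quadratic form $Q(u)$ with $\dot Q\le-cQ$ on that ball. Then the conclusions of Theorem 2 hold.

*Proof.* The quantity $\langle\sigma(a),a\rangle$ equals $A(a)$ minus the entropy of $\sigma(a)$, so it is at least $\max_ma_m-\log M$. Hence $\langle p-\sigma(a),a\rangle\le\log M$ for every probability vector $p$. Together with the convexity of $L$, this gives
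$$\langle F_k,\theta_k\rangle\le L(0)-L(\theta_k)+\lambda K\log M.$$
A coercive convex function grows at least linearly. So there is $R$ such that $\langle F_k,\theta_k\rangle\le-c\|\theta_k\|$ whenever $\|\theta_k\|\ge R$. Every trajectory is therefore bounded, and the hypothesis gives exponential convergence.

For SGD, let $V=\sum_k(\|\theta_k\|-R)_+^2$. It has a Lipschitz gradient and satisfies $\dot V\le-c\sum_k(\|\theta_k\|-R)_+$. Thus $\dot V\le0$ everywhere, and $\dot V\le-c\|u\|$ outside some ball. Take $Q$ for that ball. Since $F$ is bounded, $\dot Q\le C\|u\|$ everywhere. For large $C'$, the function $\Psi=Q+C'V\ge0$ therefore satisfies
$$\dot\Psi\le-c\min(\|u\|,\|u\|^2)$$
on all of $\Theta^K$. As $\nabla\Psi$ is Lipschitz and $\hat F_t$ is bounded,
$$\mathbb E\Psi(\boldsymbol\theta^{t+1})\le\mathbb E\Psi(\boldsymbol\theta^t)-c\gamma\,\mathbb E\min(\|u^t\|,\|u^t\|^2)+C\gamma^2 .$$
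Sum over $t$ and divide by $\gamma T$. The claim follows because $L(\theta_k)-L(\theta^*)$ and $\|F_k\|^2$ are both at most $C\min(\|u\|,\|u\|^2)$. ∎

We call linear functions $\delta_1,\dots,\delta_r$ of $u$ a *cascade* if, on every ball and with constants depending on that ball,
$$\langle\delta_i,\dot\delta_i\rangle\le-c\|\delta_i\|^2+C\|\delta_i\|\sum_{i'<i}\|\delta_{i'}\|\qquad(1\le i\le r).\tag{2}$$
By Young's inequality, the right side is at most $-\frac c2\|\delta_i\|^2+C\sum_{i'<i}\|\delta_{i'}\|^2$. Consequently, on any given ball and for small enough $\kappa>0$,
$$Q=\sum_i\kappa^i\|\delta_i\|^2\quad\text{satisfies}\quad\dot Q\le-cQ.\tag{3}$$

### B.2 Twin Reduction

A *module* is a set of vertices that all have the same neighbours outside the set. In a partition into modules, two parts are either completely joined or not joined at all. The quotient graph is thus isomorphic to the subgraph induced by one representative of each part. If two parts are twins in the quotient, their union is again a module.

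Start from singletons and merge twin parts for as long as possible. At the $i$-th merge, choose vertices $k_i$ and $l_i$ in the two merged parts and set $\delta_i=\theta_{k_i}-\theta_{l_i}$. After $r$ merges, the process ends with a connected twin-free quotient $H$.

If $G$ is a cograph, then $H$ is a single vertex by Section 2.2. Otherwise $H$ still contains an induced four-vertex path. Indeed, such a path contains at most one of two twins, and either twin can replace the other.

**Lemma 2.** If $\alpha>1$ or $K=2$, then $\delta_1,\dots,\delta_r$ is a cascade.

*Proof.* Let $g(a,b)=\nabla L(a)-\nabla L((1-\alpha)a+\alpha b)$, so that $F_k=-\nabla L(\theta_k)-\lambda\sum_{j\sim k}g(\theta_k,\theta_j)$. Monotonicity of $\nabla L$ gives
$$\langle g(a,b),a-b\rangle\ge0\quad(\alpha>0),\qquad\langle g(a,b)-g(a',b),a-a'\rangle\ge0\quad(\alpha>1).\tag{4}$$

Write $k=k_i$ and $l=l_i$. First suppose that $\boldsymbol\theta$ is constant on each part present just before the $i$-th merge. There are three kinds of neighbours in $\langle F_k-F_l,\theta_k-\theta_l\rangle$.

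- A neighbour in a student's own part contributes zero.
- A neighbour in the other merged part contributes at most zero, by the first inequality in (4).
- Every remaining neighbour is common to $k$ and $l$ and contributes at most zero, by the second inequality. There are none when $K=2$.

Hence
$$\langle\delta_i,\dot\delta_i\rangle\le-\langle\nabla L(\theta_k)-\nabla L(\theta_l),\theta_k-\theta_l\rangle\le-c\|\delta_i\|^2.$$

For general $\boldsymbol\theta$, replace each student by a representative of its part, with $k$ and $l$ among the representatives. The earlier pairs $\{k_{i'},l_{i'}\}$ connect each part, so this moves $\boldsymbol\theta$ by at most $C\sum_{i'<i}\|\delta_{i'}\|$. Since $F$ is Lipschitz, (2) follows. ∎

### B.3 Proof of Theorem 2

We verify the hypothesis of Lemma 1 in each case.

*Cases (a) and (c).* Here $r=K-1$. Append $\delta_K=\theta_1-\theta^*$ to the cascade of Lemma 2. It satisfies (2) because $F_1=-\nabla L(\theta_1)+\mathcal O(\sum_{i<K}\|\delta_i\|)$. The form (3) is now positive definite.

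*Case (b).* By (1), $F=-(I+\lambda\Delta)(\nabla L(\theta_k))_k$. The form $Q=\langle u,(I+\lambda\Delta)^{-1}u\rangle$ satisfies
$$\dot Q=-2\sum_k\langle\nabla L(\theta_k),\theta_k-\theta^*\rangle\le-cQ$$
on every ball.

*Case (d).* Let $\varphi$ be a distribution function with a density, and let $h\in\mathbb R^K$ satisfy $\sum_kh_k=0$. We claim that
$$\frac1{K-1}\sum_k\sum_{j\ne k}h_k\varphi(h_{kj})\le\Big(2-\frac1{K-1}\Big)\sum_kh_k\varphi(h_k).\tag{5}$$
By integration it suffices to treat $\varphi=\mathbb 1\{\cdot>b\}$ for almost every $b$. Adding a constant to $\varphi$ changes neither side, so the symmetry $(h,b)\mapsto(-h,-b)$ lets us assume $b>0$.

Let $P=\{k:h_k>b\}$ and $m=\sum_{k\in P}h_k\ge|P|b$. If $P$ is empty, both sides vanish. Otherwise, the terms with $k\in P$ contribute at most $m$ to the left side. A term with $k\notin P$ is positive only if $0<h_k\le b$ and $j\in P$. There are at most $K-2$ such $k$, because some coordinate of $h$ is negative. The left side is therefore at most $m+\frac{K-2}{K-1}m$, which proves (5).

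Let $\bar\theta$ be the mean of the students. For each input, apply (5) with $h_k$ the difference of the two coordinates of $(\theta_k-\bar\theta)x$, and with $\varphi$ the logistic function shifted by the corresponding difference for $\bar\theta x$. Taking expectations gives
$$\sum_k\langle F_k,\theta_k-\bar\theta\rangle\le-\frac1{K-1}\sum_k\langle\nabla L(\theta_k)-\nabla L(\bar\theta),\theta_k-\bar\theta\rangle .$$
Thus $\delta_1=(\theta_k-\bar\theta)_k$ and $\delta_2=\theta_1-\theta^*$ form a cascade, and (3) is positive definite. ∎

## Appendix C. Construction of Traps

Throughout this appendix we assume the hypotheses of Theorem 3.

### C.1 The Reduced System

For $\alpha>1$, let $H$ be the twin-free quotient of Section B.2 and let $n_k$ be the size of part $k$. For $\alpha<1$, let $H=G$ and $n_k=1$. The subspace $\Sigma$ of configurations that are constant on each part is invariant under the flow.

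Until Step 4 of Section C.3, we work on $\Sigma$. Indices run over the vertices of $H$, and $K\ge3$ denotes their number. The standard basis of $\mathbb R^K$ is $\chi_1,\dots,\chi_K$.

Put $w_{kj}=\lambda n_j$ for $j\sim k$, and $w_k=\sum_{j\sim k}w_{kj}$. For a logit profile $z\in Z^K$ and a label $y$, define
$$v_k(z,y)=e_y-(1+w_k)\sigma(z_k)+\sum_{j\sim k}w_{kj}\sigma(z_{kj})\in Z.$$
Then $F_k=\mathbb E[v_k(z,y)x^\top]$, where $z=(\theta_jx)_j$. We use four kinds of profiles. Two of them are described through the vector $f(z)\in\mathbb R^K$ with entries $f_k(z)=\langle v_k(z,1),\bar e_M\rangle$, the last coordinate of $v_k(z,1)$.

**Consensus profiles.** At $z=(a,\dots,a)$ we have $v_k=e_y-\sigma(a)$. The derivative in a direction $z'$ is
$$Dv_k[z']=-\nabla^2A(a)(\Lambda z')_k,\qquad(\Lambda z')_k=z'_k+\alpha\sum_{j\sim k}w_{kj}(z'_k-z'_j).\tag{6}$$
Since $n_kw_{kj}$ is symmetric in $k$ and $j$, the matrix $\Lambda$ is invertible and
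$$-\sum_kn_k\langle z'_k,Dv_k[z']\rangle\ge\sum_kn_k\langle z'_k,\nabla^2A(a)z'_k\rangle.\tag{7}$$

**Threshold profiles.** Let $h\in\mathbb R^K$, and let $b\in\mathbb R$ differ from all probes of $h$. For $z_k=s(h_k-b)\bar e_M$ and $s\to\infty$, the vector $f(z)$ converges to $\tau(h,b)$, where
$$\tau_k(h,b)=\sum_{j\sim k}w_{kj}\mathbb 1\{h_{kj}>b\}-(1+w_k)\mathbb 1\{h_k>b\}.$$

**Compromise profiles** (for $\alpha<1$). Fix $k$ and $N>\max\{\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha\}$. Set $z_k=s(\bar e_1-N\bar e_2)$, and $z_i=s(\bar e_2-N\bar e_1)$ for $i\ne k$. As $s\to\infty$, the probability of class $M$ tends to $0$ at every student. At each probe $z_{kj}$ it tends to $1/(M-2)$. Hence $f(z)$ converges to a nonnegative vector whose $k$-th entry is positive.

**Generic profiles.** We call $z$ *$k$-generic* if $z_k=0$ and every other probe, of any student, has a unique largest coordinate. Since $\alpha\notin\{0,1\}$, each of these other probes maps $\{z_k=0\}$ onto $Z$. The $k$-generic profiles are therefore dense in $\{z_k=0\}$.

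### C.2 The Cone of Attainable Forces

The next lemma is where the graph enters.

**Lemma 3.** Suppose that $B\in\mathbb R^{K\times K}$ satisfies
$$\sum_{k,l}B_{kl}\langle v_k(z,y),z_l\rangle\le0\qquad\text{for all }z,y.\tag{8}$$
Then $B=0$.

*Proof.* Take $z_k=\epsilon h_k\bar e_y$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\mathbf 1^\top Bh\le0$ for all $h$, so the columns of $B$ sum to zero.

Next take $z_k=(1+\epsilon h_k)a$ with $a\ne0$. By (6) and the zero column sums, the left side of (8) equals
$$-\epsilon\,\langle a,\nabla^2A(a)a\rangle\,\langle\Lambda h,B\mathbf 1\rangle+\mathcal O(\epsilon^2).$$
Since $h$ is arbitrary and $\Lambda$ is invertible, the rows of $B$ also sum to zero.

Threshold profiles now give $\langle\tau(h,b),Bh\rangle\le0$. Let $S$ be the set of indices of nonzero rows of $B$. Only the probes of students in $S$ affect this inequality, and we call them *active*. Placing $b$ just below the largest active probe gives two rules for $k\in S$.

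- (R1) If $h_k$ is the unique largest active probe, then $(Bh)_k\ge0$.
- (R2) If $h_{kj}$ is the unique largest active probe, then $(Bh)_k\le0$.

*The case $\alpha<1$.* For $k\in S$ and $l\neq k$, apply (R1) to $h=\epsilon\chi_k-\chi_l$ and let $\epsilon\downarrow0$. This shows that all off-diagonal entries of $B$ are nonpositive.

Suppose that $l\ne k$ and that $k$ has a neighbour other than $l$. In the compromise profile for $k$, replace $z_l$ by $-s'\bar e_M$. Divide (8), with $y=1$, by $s'$. Let $s'\to\infty$ and then $s\to\infty$. We obtain $\sum_iB_{il}\phi_i\ge0$, where $\phi$ is the limit of $f$.

Every probe involving $z_l$ gives class $M$ probability zero in this limit. Hence $\phi_l=0$, while still $\phi\ge0$ and $\phi_k>0$. As the off-diagonal entries are nonpositive, $B_{kl}=0$.

So an off-diagonal entry $B_{kl}$ can be nonzero only when $l$ is the sole neighbour of $k$. By the zero row sums, the rows of non-leaves vanish. If $k$ is a leaf, its neighbour is not a leaf, so column $k$ vanishes off the diagonal and $B_{kk}=0$. Row $k$ is then nonpositive with sum zero, and it vanishes too.

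*The case $\alpha>1$.* Put $\beta=\alpha-1$, so that $h_{kj}=\alpha h_j-\beta h_k$. For $j\sim k$, the vector $\chi_j-\chi_k$ has the unique largest probe $\alpha+\beta$, attained at $(k,j)$. Adding a small multiple of this vector to $h$ shows that (R2) remains true when the largest active probe is tied.

For $k\in S$ and $j\sim k$, we apply (R2) to three vectors.

- (i) For $h=-\chi_k$, the probe $h_{kj}=\beta$ is largest. Hence $B_{kk}\ge0$.
- (ii) Let $l\ne j$ and $l\not\sim j$, and take $h=\beta\chi_j-\alpha\chi_l$. Then $h_{kj}=\alpha\beta$. Only $h_{lj}$ could be larger, and it is not a probe. Hence $B_{kj}\le(\alpha/\beta)B_{kl}$.
- (iii) Let $l\notin S$ and $l\ne j$, and take $h=-\chi_l$. All active probes are at most $0=h_{kj}$. Hence $B_{kl}\ge0$.

Suppose that $S$ is nonempty, and choose $k\in S$ of largest degree in $H$. Let $B_{kl}$ be a smallest entry of row $k$. It is negative because the row is nonzero with sum zero, and $l\ne k$ by (i).

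Every neighbour $j\ne l$ of $k$ is adjacent to $l$, since otherwise (ii) would give $B_{kj}<B_{kl}$. Because $k$ and $l$ are not twins, it follows that $\deg l>\deg k$. Thus $l\notin S$. By (iii), $l$ is then the only neighbour of $k$.

By the choice of $k$, all vertices of $S$ are leaves, and so no two of them are adjacent. For any $i\in S$, the vector $h=\epsilon\chi_i-\chi_l$ therefore has $h_i$ as its only positive active probe. Rule (R1) and $\epsilon\downarrow0$ give $B_{il}\le0$. Column $l$ is thus nonpositive and contains the negative entry $B_{kl}$, which contradicts its zero sum. ∎

A set *positively spans* a Euclidean space if every vector is a finite nonnegative combination of its elements. By the separation theorem, this holds exactly when no nonzero linear functional is nonpositive on the set. We also use that an endomorphism of $Z$ commuting with all class permutations is a scalar.

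**Lemma 4.** The matrices $v(z,y)z^\top$ positively span $\operatorname{End}(Z^K)$.

*Proof.* Suppose that $\langle v(z,y),\mathbf Bz\rangle\le0$ for all $z,y$. Since $v$ is equivariant under class permutations, every conjugate of $\mathbf B$ by such a permutation has the same property. The average of these conjugates has the form $B\otimes I_Z$, so it vanishes by Lemma 3. An average of nonpositive functions vanishes only if each of them does. Hence $\langle v(z,y),\mathbf Bz\rangle=0$ identically.

Let $z$ be $k$-generic. Evaluate this identity at $sz$ with its $k$-th entry replaced by $a\in Z$. Divide by $s$ and let $s\to\infty$. The limit depends on $a$ only through $-(1+w_k)\langle\sigma(a),(\mathbf Bz)_k\rangle$, so $(\mathbf Bz)_k=0$. By density, $\mathbf B$ is block diagonal. Varying $y$ in the identity gives $\sum_k(\mathbf Bz)_k=0$ for all $z$, so the diagonal blocks vanish as well. ∎

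The last ingredient supplies correctly labelled points that push every student away from the correct classifier.

**Lemma 5.** There is a finitely supported nonnegative measure $\pi$ on triples $(z,y,\xi)$, with $\xi\in Z$ and $\xi_y=\max_m\xi_m$, such that
$$\int v_k(z,y)\,\xi^\top d\pi=-I_Z\qquad\text{for every }k.$$

*Proof.* We first show that the vectors $f(z)$ positively span $\mathbb R^K$. Suppose that $\langle p,f(z)\rangle\le0$ for all $z$.

If $\alpha>1$, the threshold vectors include $w_{kj}\chi_k$, obtained from $h=\chi_j-\chi_k$. They also include $-\mathbf 1$, obtained with $b$ below all probes. So $p\le0$ and $\sum_kp_k\ge0$, which gives $p=0$.

If $\alpha<1$, they include $-(1+w_k)\chi_k$, obtained from $h=\chi_k$. So $p\ge0$, and the compromise profiles force $p=0$.

We may therefore write $(M-1)\mathbf 1=\sum_ic_if(z^i)$ with $c_i\ge0$. Put mass $c_i$ on $(z^i,1,-\bar e_M)$. For each $k$, the integral of $v_k\xi^\top$ then has trace $-(M-1)$. Averaging the measure over class permutations turns this integral into $-I_Z$. ∎

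### C.3 Proof of Theorem 3

We use features $x=(z,\xi)\in Z^K\times Z$ and the candidate trap $\theta_k^\circ(z,\xi)=z_k$. A perturbation of the students splits as $U=(U',U'')$ along the two feature blocks.

For a finite measure $\nu$ on labelled points, the value of $F$ at $\boldsymbol\theta^\circ$ consists of the *forces*
$$F'=\int v\,z^\top d\nu,\qquad F_k''=\int v_k\,\xi^\top d\nu.$$
The Jacobian $J$ at $\boldsymbol\theta^\circ$ defines the quadratic form
$$q(U)=-\sum_kn_k\langle U_k,(JU)_k\rangle=-\int\sum_kn_k\big\langle U_kx,\;Dv_k(z,y)[(U_jx)_j]\big\rangle\,d\nu .$$
The forces and $q$ are linear in $\nu$. If $q$ is positive definite, then $J$ is Hurwitz.

Apply Lemma 4 to the elements of a basis and their negatives. It follows that any prescribed $F'$ can be produced by mass $\mathcal O(\|F'\|)$ on a fixed finite set of points with $\xi=0$. We call this a *correction*. It leaves $F''$ unchanged and changes $q$ by $\mathcal O(\|F'\|)\|U'\|^2$.

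**Step 1: stable disagreement.** We build a measure $\nu_0$ on $\{\xi=0\}$ with zero forces and with $q$ positive definite in $U'$.

For every $k$, choose a basis of $\{z_k=0\}$ consisting of $k$-generic profiles. For each basis vector $z$, put mass $s^{-2}$ on the feature $(sz,0)$, with uniform labels. Its force is $\mathcal O(1/s)$. As $s\to\infty$, the Hessian $\nabla^2A$ tends to zero at every probe of $sz$ except $sz_k=0$. The contribution to $q$ therefore tends to
$$\frac{n_k(1+w_k)}M\,\|U_k'z\|^2 .$$

For each $a$ in a basis of $Z$, put unit mass on the feature $(z,0)$ with $z=(a,\dots,a)$, and draw its label from $\sigma(a)$. Its force is zero. By (7), it contributes at least $c\sum_k\|U_k'z\|^2$ to $q$.

For every $k$, the consensus profiles and $\{z_k=0\}$ together span $Z^K$. The limiting form is thus positive definite in $U'$. Fixing a large $s$ and cancelling the remaining force by a correction gives $\nu_0$.

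**Step 2: suppressing the informative features.** We introduce three more measures, with a new parameter $s$.

- The measure $\mu_s$ puts mass $1/(Ms)$ on the feature $(0,s\bar e_y)$ with label $y$, for each $y$. It has $F'=0$ and $F_k''=\frac1M\sum_y\bar e_y\bar e_y^\top=I_Z/M$. By (7), it has $q(U)\ge sM^{-2}\|U''\|^2$.
- The measure $\omega$ is the uniform distribution on features $(0,\bar e_m)$ with independent uniform labels. Its forces vanish, and $q\ge0$.
- The measure $\pi_s$ is the image of $\frac2{Ms}\pi$ under $(z,y,\xi)\mapsto((z,s\xi),y)$, together with a correction cancelling its force $F'=\mathcal O(1/s)$. It has mass $\mathcal O(1/s)$, $F'=0$ and $F_k''=-2I_Z/M$. On $\{U''=0\}$, its form satisfies $|q(U)|\le C\|U'\|^2/s$.

Now set
$$\nu=\mu_1+\kappa(\nu_0+\omega)+\pi_s+\mu_{s'} .$$
All forces vanish. Given $\kappa>0$, for large $s$ the form of $\mu_1+\kappa(\nu_0+\omega)+\pi_s$ is positive definite on $\{U''=0\}$. Such a form becomes positive definite everywhere when a large multiple of $\|U''\|^2$ is added. Taking $s'$ large achieves this.

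Normalizing $\nu$ to a probability measure only rescales $F$. So $\boldsymbol\theta^\circ$ is a zero of the reduced system with Hurwitz Jacobian, and its students are distinct.

**Step 3: the risks.** The features that occur with all $M$ labels already span the feature space. Hence $L$ is coercive and Assumption 1 holds.

Let $m=\mathcal O(\kappa+1/s+1/s')$ be the mass of $\nu-\mu_1$ before normalization. On the support of $\mu_1$, every $\theta_k^\circ$ outputs the uniform distribution. This support has probability at least $1/(1+m)$, so
$$L(\theta_k^\circ)\ge\frac{\log M}{1+m}.$$

Compare this with the classifier $\theta(z,\xi)=\rho\xi$ for $\rho>0$. Its loss is at most $Me^{-\rho}$ on $\mu_1$ and at most $\rho+\log M$ on $\omega$. On all other points the label has a largest logit, so the loss is at most $\log M$. Therefore
$$L(\theta^*)\le Me^{-\rho}+m(\rho+\log M).$$
Choosing $\rho$, $\kappa$, $s$ and $s'$ in this order gives the stated bounds.

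Finally, redraw all labels from $\sigma(\theta^*x)$. The labels enter $L$ only through $\mathbb E[e_yx^\top]$, and $\nabla L(\theta^*)=0$ says that this matrix equals $\mathbb E[\sigma(\theta^*x)x^\top]$. So $L$ and $F$ are unchanged, and the task is now well specified.

**Step 4: returning to $G$.** For $\alpha<1$ there is nothing more to prove. For $\alpha>1$, regard $\boldsymbol\theta^\circ$ as a point of $\Sigma$ and let $J$ be the Jacobian of the full system. It preserves $\Sigma$ and is Hurwitz there.

Lemma 2 and (3) give a positive semidefinite form $Q$ with kernel $\Sigma$ such that $\dot Q\le-cQ$ near $\boldsymbol\theta^\circ$. Evaluate this at $\boldsymbol\theta^\circ+\epsilon U$, divide by $\epsilon^2$ and let $\epsilon\to0$. We get $\langle\nabla Q(U),JU\rangle\le-cQ(U)$. The map induced by $J$ on the quotient by $\Sigma$ is therefore Hurwitz, and so is $J$. ∎

## Appendix D. Gradient Noise and Random Initialization

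*Proof of Corollary 2.* For the first claim, we use that the Jacobian at the trap is Hurwitz. There are a positive definite quadratic form $Q$ in $\boldsymbol\theta-\boldsymbol\theta^\circ$ and a number $\rho>0$ such that $\{Q\le2\rho\}\subset\mathcal N$ and $\dot Q\le-cQ$ on this set.

From a point of this set, one SGD step changes $Q$ by $\mathcal O(\gamma)$. The conditional mean of the change is at most $-c\gamma Q+C\gamma^2$. Put $\psi=(Q-\rho)_+$. Since $Q\ge\rho$ whenever $\psi>0$, Taylor's formula gives
$$\mathbb E[\psi_{t+1}^3-\psi_t^3\mid\boldsymbol\theta^t]\le-c\rho\gamma\psi_t^2+C\gamma^2\psi_t+C\gamma^3\le C'\gamma^3 .$$
Start in $\{Q\le\rho\}$ and stop when $Q>2\rho$. Markov's inequality bounds the probability of stopping within $T$ steps by $C'T\gamma^3/\rho^3=\mathcal O(T^{-1/2})$.

For the second claim, fix a task from Theorem 3 with $\varepsilon=\frac14\log M$. The basin of its trap is open and nonempty, so it has Gaussian probability $p>0$. Place $n$ copies of the task on orthogonal feature blocks, each with probability $1/n$. The resulting task is well specified, and its flow consists of $n$ independent copies of the original flow, slowed by the factor $n$.

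By Hoeffding's inequality, at least $pn/2$ blocks start in the basin with probability at least $1-e^{-p^2n/2}$. The excess risk of a student is the average of its nonnegative excess risks over the blocks. On this event, its limit inferior is at least $\frac p4\log M$. ∎
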